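# Supervisory Control of Discrete-event Systems under Output-string Attacks: Undecidability with Two Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the supervision of a finite discrete-event system whose observations are corrupted by one of several adversaries, the supervisor not knowing which. Wakaiki, Tabuada and Hespanha reduced this problem to classical supervisory control for adversaries that insert and remove individual symbols, and asked for efficient methods for more general attacks. We show that no algorithm covers adversaries that insert and remove fixed strings. If one adversary handles only the string $aabcc$ and the other only $ccbaa$, then it is undecidable whether a supervisor enforcing a given regular language exists, and whether a finite-state one exists. The size of the smallest finite-state supervisor has no computable bound, even on plants where six states suffice against either adversary alone. For a second pair of adversaries, each with several strings of length at most three, existence is undecidable although it can be tested in polynomial time against each adversary and against the two acting together. In the other direction, existence can be tested in polynomial time if all strings have length at most two, or if the strings are overlap-free.

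**Keywords** Supervisory control; discrete event systems; sensor attacks; undecidability

## 1 Introduction

A *supervisor* for a discrete-event system (DES) reads a log of output symbols and disables events so that the system generates a desired language $K$. In computer security the log itself may have been tampered with, and the defender seldom knows which sensor is at fault. Wakaiki, Tabuada and Hespanha [14] model this as a game against one of $M$ possible adversaries. They prove that the supervisor can win exactly when $K$ is controllable and observable under the attacks.

Their algorithms concern *output-symbol attacks*, in which each adversary freely inserts and removes the symbols of a given set. Observability is then tested by erasing, for each pair of adversaries, everything that the two could alter together. A winning supervisor is assembled from $M^2$ classical ones, each at most exponential in the size of the plant. The conclusion of [14] asks for efficient techniques for more general attacks.

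We examine what happens when the set of symbols becomes a finite set of strings, which we call *records*. This models an attacker who must forge complete transactions, because a log containing fragments would be rejected. Such an attacker is weaker than one who controls the same symbols individually.

The main result is that neither algorithm of [14] has a counterpart for these attacks (Section 4). Two adversaries with one five-symbol record each make the existence of a supervisor undecidable. They also force finite-state supervisors whose size exceeds every computable function of the size of the plant. The difficulty comes entirely from not knowing the opponent, since six states suffice on the same plants against either adversary alone. A second example uses records of length at most three. There the problem is undecidable although the two adversaries together amount to an ordinary output-symbol attack.

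The second part of the paper identifies what survives. Observability can still be tested in polynomial time, without enlarging the state space, if records have length at most two or are overlap-free (Section 5.1). The bound of three in the second example is therefore optimal. The supervisor formula of [14] extends to records of any length if each symbol shared by two adversaries is itself a record of both (Section 5.2).

Attacks that insert or substitute strings appear in [11,15,16]. There the attacker is described by finite automata or transducers, so the corrupted logs form a regular language. In our model forged records can be nested, and this need not hold.

The closest mathematical results concern context-free insertion–deletion systems. These are computationally complete when they insert strings of length three and delete strings of length two [7], and they generate only context-free languages when both lengths are two [13]. The position of our length threshold is inherited from that theory. The constructions of [7] encode a machine in the set of rules, whereas Theorem 1 has one fixed rule of each kind and also concerns finite-state supervisors. Separating two context-free languages by a regular one is undecidable in general [12,4]. Our languages are of a very special form: regular languages padded with a single fixed string.

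The two records were chosen with the group $\langle a,c\mid a^2c^2=c^2a^2\rangle$ in mind. Its submonoid membership problem is undecidable [9], a result that descends from [1,6]. We borrow from that line of work the idea of passing a counter back and forth between two regular languages. Equality in the group corresponds to the two adversaries cooperating for arbitrarily many turns. It does not settle the problem in which only one of them is present.

## 2 Background on supervisory control under attacks

A *plant* is a finite deterministic automaton $G=(X,\Sigma,\xi,x_0)$ with a partial transition map and $n=|X|$ states. It generates a language $L$. The events are divided into controllable events $\Sigma_c$ and uncontrollable events $\Sigma_{uc}$. The observation map $P:\Sigma\to\Delta\cup\{\epsilon\}$ extends to strings by concatenation.

The desired language $K\subset L$ consists of the strings whose paths stay in a given set of *legal* states, which contains $x_0$. Every nonempty prefix-closed regular sublanguage takes this form after a product construction. The language $K$ is *controllable* if $K\Sigma_{uc}\cap L\subset K$.

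For a legal state $x$, let $\operatorname{en}(x)$ be the set of events leading to legal states and $\operatorname{dis}(x)$ the set of events leading to illegal ones. Two legal states *conflict* if some event lies in $\operatorname{en}$ of one and in $\operatorname{dis}$ of the other.

An *attack* is a map $A:\Delta^*\to2^{\Delta^*}$ with nonempty values. A *supervisor* is a map $f:\Delta^*\to2^\Sigma$ whose values contain $\Sigma_{uc}$. It is *finite-state* if $f(y)$ depends only on the state that $y$ reaches in some complete deterministic finite automaton.

In [14], $f$ is a *solution* under an attack set $\mathcal A$ if, for each $A\in\mathcal A$, the minimal and maximal closed-loop languages both equal $K$. By induction on the length of strings, this amounts to
$$
\operatorname{en}(x)\subset f(y),\qquad \operatorname{dis}(x)\cap f(y)=\emptyset \tag{1}
$$
for all $A\in\mathcal A$, $w\in K$ and $y\in A(P(w))$, where $x=\xi(x_0,w)$.

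The language $K$ is *observable for* $\mathcal A$ if $A(P(w))\cap\bar A(P(\bar w))=\emptyset$ whenever $A,\bar A\in\mathcal A$ and $w,\bar w\in K$ lead to conflicting states. By [14, Theorem 1], a solution exists if and only if $K$ is controllable and observable for $\mathcal A$.

All our examples have the following form. Given disjoint regular languages $U,V$, not both empty, and a new event $\sigma$, let $G(U,V)$ be a plant with
$$
L=\overline{(U\cup V)\sigma},\qquad K=\overline{U\sigma\cup V},\qquad \Sigma_c=\{\sigma\},\qquad P=\mathrm{id},
$$
where the bar denotes prefix closure. Then $K$ is controllable. A supervisor is a solution exactly when it enables $\sigma$ on $A(U)$ and disables $\sigma$ on $A(V)$, for every $A\in\mathcal A$.

## 3 Output-string attacks

Let $\alpha$ be a finite set of nonempty strings over $\Delta$, called records. The *output-string attack* $A_\alpha$ maps $u$ to the set of strings obtained from $u$ by finitely many insertions and deletions of records as contiguous substrings. An insertion may fall inside a record inserted earlier. For $\alpha\subset\Delta$ this is the output-symbol attack of [14]. The *coalition* of $A_\alpha$ and $A_\beta$ is $A_{\alpha\cup\beta}$.

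A set of records is *overlap-free* if no record is a proper substring of another and no nonempty proper suffix of a record is a prefix of a record.

**Lemma 1.**

1. *If $\alpha$ is overlap-free and $u$ contains no record, then $A_\alpha(u)$ consists of the strings obtained from $u$ by insertions alone. Distinct such strings $u$ have disjoint sets $A_\alpha(u)$.*
2. *If $v$ is obtained from $u$ by inserting records of $\alpha$ and deleting records of $\beta$ in any order, then all the insertions can be done first. In particular, $A_\alpha(u)\cap A_\beta(v)\ne\emptyset$.*

*Proof of Lemma 1:* In item 1, distinct occurrences of records are disjoint, so deletions commute. Hence every string reduces by deletions to a unique record-free string, and this string is unchanged by an insertion or a deletion. For item 2, a deletion followed by an insertion can always be performed in the opposite order. ∎

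**Example 1 (Forged sessions).** Suppose that $a,b$ log the opening and closing of one kind of session, and $c,d$ those of another. Take the attacks $A_{\{ab\}}$ and $A_{\{cd\}}$ and the plant $G(\{\epsilon\},\{acabdb\})$. Their coalition reduces $acabdb$ to $\epsilon$, so a test based on coalitions reports failure.

A solution nevertheless exists. Each single adversary leaves both an $a$ and a $c$ in every corruption of $acabdb$, and neither can create both symbols from $\epsilon$. Thus the test of [14, Theorem 2] is no longer exact at length two. □

## 4 Existence of a supervisor against two adversaries

Throughout this section,
$$
r_1=aabcc,\qquad r_2=ccbaa,\qquad A_1=A_{\{r_1\}},\qquad A_2=A_{\{r_2\}}.
$$
Each of $\{r_1\}$ and $\{r_2\}$ is overlap-free, but their union is not.

**Theorem 1.** *There is a computable family of plants with the following properties. Each plant has five events, of which all are observable and one is controllable, and its desired language is controllable.*

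1. *Each plant has a six-state solution under $\{A_1\}$ and a six-state solution under $\{A_2\}$.*
2. *No algorithm that halts on the whole family accepts all the plants having a finite-state solution under $\{A_1,A_2\}$ and rejects all those having no solution. In particular, observability for $\{A_1,A_2\}$ and the existence of a finite-state solution are both undecidable.*
3. *For every computable function $B$, some plant of the family, with $n$ states, has a finite-state solution under $\{A_1,A_2\}$ but none with at most $B(n)$ states.*

The supervisor fails only when one log has two explanations: a legal run padded by the first adversary, and a conflicting run padded by the second. The records left open by the two explanations form two stacks. We arrange that a counter passes repeatedly from one stack to the other, and that the plant performs one step of a computation at each pass.

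**The plants.** Let $\mathcal C$ be a deterministic two-counter machine, started with empty counters, that has an accepting and a rejecting halting state. We use the standard fact that no total algorithm answers yes for all accepting machines and no for all rejecting ones [8,10].

Following [8], store the counters $i,j$ as the number $2^i3^j$, initially $1$. Each transition becomes one or more *instructions* $(\lambda,\mu,\lambda',\mu')$. Such an instruction applies to the values $\lambda\nu+\mu$, for integers $\nu\ge0$, and produces $\lambda'\nu+\mu'$. For the counter attached to the prime $\pi$:

- an increment is $(1,1,\pi,\pi)$;
- a decrement of a nonzero counter is $(\pi,\pi,1,1)$;
- the zero branch consists of the instructions $(\pi,\mu,\pi,\mu)$ with $0<\mu<\pi$.

Add the instruction $(1,1,0,0)$ from the accepting state to a new final state. In every instruction, $\lambda,\mu\ge1$.

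Define the blocks $g=baa$ and $h=ccb$. Let $U_0$ consist of the strings
$$
u=h\;\,ac\,w_1\;\,ac\,w_2\cdots ac\,w_T \tag{2}
$$
for which the control graph has a path of $T$ instructions from the initial to the final state such that
$$
w_t\in(g^\lambda h^{\lambda'})^*g^\mu h^{\mu'}
$$
when the $t$-th instruction is $(\lambda,\mu,\lambda',\mu')$. This language is regular.

Let $m_t\ge1$ and $m_t'$ be the numbers of blocks $g$ and $h$ in $w_t$, and put $m'_0=1$. The $t$-th instruction maps $m_t$ to $m'_t$. The path is therefore a run of $\mathcal C$ if $m_t=m'_{t-1}$ for all $t$.

Let $V_0=(ab^+c)^+$, and write its strings as
$$
v=ab^{\ell_1}c\;\,ab^{\ell_2}c\cdots ab^{\ell_{T'}}c,\qquad \ell_t\ge1. \tag{3}
$$
We call $ac\,w_t$ and $ab^{\ell_t}c$ the $t$-th *rounds* of $u$ and $v$. Round $0$ of $u$ is the initial $h$. The plant associated with $\mathcal C$ is $G(U,V)$, where
$$
U=baa\,\#\,U_0,\qquad V=aab\,\#\,V_0 .
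$$

No string of $U\cup V$ contains $r_1$ or $r_2$. Indeed, in (2) the $b$ of a block $g$ is followed by $aa$ and is not preceded by $cc$, while the $b$ of a block $h$ is preceded by $cc$ and is not followed by $aa$. The strings (3) and the two prefixes contain no $cc$. By Lemma 1, both adversaries act on these strings by insertion only.

**An invariant.** Consider the path graph on $\mathbb Z$ in which edge $e$ joins the vertices $e-1$ and $e$. Each vertex meets one odd and one even edge. A *configuration* consists of a vertex and an integer weight on each edge. The symbols act on configurations by the following bijections:

- $a$ crosses the odd edge and adds $1$ to its weight;
- $c$ crosses the even edge and subtracts $1$ from its weight;
- $b$ stays in place, subtracts $2$ from the odd edge and adds $2$ to the even edge.

Both $r_1$ and $r_2$ act as the identity. The block $g$ adds $2$ to the even edge, and $h$ subtracts $2$ from the odd edge. Starting from vertex $0$ with zero weights, the strings (2) and (3) end at the vertices $2T$ and $2T'$. For each of their rounds $t\ge1$ they leave the weights
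$$
\begin{array}{c|cc}
 & \text{edge }2t-1 & \text{edge }2t\\ \hline
u & 1-2m'_{t-1} & 2m_t-1\\
v & 1-2\ell_t & 2\ell_t-1 .
\end{array} \tag{4}
$$

The next two lemmas are the key steps in the proof of Theorem 1.

**Lemma 2.**

1. *If $\mathcal C$ accepts, then some $v\in V_0$ is obtained from some $u\in U_0$ by inserting copies of $r_1$ and deleting copies of $r_2$.*
2. *If some $u\in U_0$ and $v\in V_0$ act in the same way on configurations, then $\mathcal C$ accepts.*

**Lemma 3.** *If $\mathcal C$ halts, then only finitely many strings are both a prefix of a string in $A_1(U_0)$ and a prefix of a string in $A_2(V_0)$.*

*Proof of Lemma 2:* Write $\Rightarrow$ for a sequence of insertions of $r_1$ and deletions of $r_2$. We have $ccb\Rightarrow ccb\,aabcc\Rightarrow bcc$. Nested insertions followed by this rule give
$$
\epsilon\Rightarrow(aa)^m(bcc)^m\Rightarrow(aa)^mb^m(cc)^m. \tag{5}
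$$
Moreover,
$$
cc\,h\Rightarrow h\,cc,\qquad cc\,g\Rightarrow\epsilon,\qquad h\,aa\Rightarrow\epsilon.
$$
If $w$ consists of $m$ blocks $g$ and $m'$ blocks $h$ in any order, these three rules yield
$$
(cc)^m\,w\,(aa)^{m'}\Rightarrow h^{m'}(aa)^{m'}\Rightarrow\epsilon. \tag{6}
$$

Let $u$ encode the accepting run, so that $m_t=m'_{t-1}$ for all $t$ and $m'_T=0$. Choose $v$ with $T'=T$ and $\ell_t=m_t$. Let $u_t$ and $v_t$ be their prefixes up to the end of round $t$. We claim that $u_t(aa)^{m'_t}\Rightarrow v_t$.

For $t=0$ this is $h\,aa\Rightarrow\epsilon$. For $t\ge1$, put $m=m_t=m'_{t-1}$ and apply (5) between the first two symbols of round $t$:
$$
u_{t-1}\,ac\,w_t(aa)^{m'_t}\;\Rightarrow\;u_{t-1}(aa)^m\cdot ab^mc\cdot(cc)^mw_t(aa)^{m'_t}\;\Rightarrow\;v_{t-1}\,ab^mc .
$$
The last step uses the induction hypothesis and (6). Taking $t=T$ proves item 1.

For item 2, equal final vertices give $T=T'$. Equal weights in (4) then give $m'_{t-1}=\ell_t=m_t$ for all $t$. So $u$ encodes a run that reaches the final state. ∎

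*Proof of Lemma 3:* A string obtained by insertions has a *parse*, which marks each position as genuine or as the $i$-th symbol of a forged copy of the record. After any prefix, the copies that have begun but not ended are nested. The next symbol begins a new copy, continues the newest open copy, or, if no copy is open, may be genuine.

Suppose that the lemma fails. By König's lemma, there is an infinite string $y$ with two markings, each of whose prefixes extends to a parse: the first for $A_1(U_0)$ and the second for $A_2(V_0)$. Their genuine symbols spell finite or infinite strings $u$ and $v$, all of whose finite prefixes are prefixes of strings in $U_0$ and $V_0$, respectively. The division of $u$ into blocks $g$, $h$, $ac$ is unique, because these begin with different symbols.

*Step 1: the tape.* Fix a prefix of $y$, with genuine parts $u'$ and $v'$.

- Encode an open copy of $r_1$ that has shown $a$, $aa$, $aab$ or $aabc$ by $1$, $11$, $00$ or $0$, respectively. Let $z_1$ list these codes from oldest to newest.
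- Encode an open copy of $r_2$ that has shown $c$, $cc$, $ccb$ or $ccba$ by $0$, $00$, $11$ or $1$, respectively. Let $z_2$ list these codes from newest to oldest.

A forged symbol has the following effect.

| symbol | in the first parse, at the right end of $z_1$ | in the second parse, at the left end of $z_2$ |
|---|---|---|
| $a$ | append $1$ | delete $1$ |
| $b$ | replace $11$ by $00$ | replace $00$ by $11$ |
| $c$ | delete $0$ | prepend $0$ |

Call $z=z_1z_2$ the *tape* and its letters *tokens*. The next symbol of $y$ changes the tape in one of four ways.

- If it is forged in both parses, then $a$ and $c$ leave $z$ unchanged, while $b$ performs a *swap* $1100\to0011$. We regard the swap as moving tokens.
- If it is genuine only in the first parse, then $z_1$ is empty. It deletes or creates tokens at the left end of $z$, as in the last column.
- If it is genuine only in the second parse, then $z_2$ is empty. It deletes or creates tokens at the right end of $z$, as in the middle column.
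- If it is genuine in both, then $z$ is empty.

Read $z$ as a walk from the vertex reached by $u'$, in which $1$ crosses an odd edge and $0$ crosses an even edge. Each token thus lies on a definite edge. Checking the cases shows by induction that:

(a) the walk ends at the vertex reached by $v'$, and a token never changes its edge;

(b) the number of tokens on an edge is the weight left there by $v'$ minus the weight left there by $u'$;

(c) two tokens change their relative order only if their edges are adjacent.

For (c), a swap exchanges two closed walks based at the same vertex. In the fourth case, $u'$ and $v'$ reach the same vertex. The symbol cannot be $b$, since $u$ reads $b$ only at even vertices and $v$ only at odd ones. We treat it as creating a token at one end and at once deleting it at the other.

*Step 2: every round is finite.* Tokens on edge $2t-1$ are created only in round $t-1$ of $u$ and by the single $a$ in round $t$ of $v$. Each $b$ in round $t$ of $v$ deletes two of them. So if round $t-1$ of $u$ is finite, round $t$ of $v$ is finite.

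Tokens on edge $2t$ are created and deleted only in round $t$ of $u$ and of $v$. In $u$, the initial $ac$ adds one, each $h$ has no net effect, and each $g$ removes two. So if round $t$ of $v$ is finite, $w_t$ has finitely many blocks $g$. It is then finite, because $\lambda,\mu\ge1$. Induction on $t$ proves the claim.

*Step 3: $u$ and $v$ are both finite or both infinite.* A complete round $t\ge1$ of $u$ deletes more tokens on edge $2t$ than it creates. It therefore deletes a token created in round $t$ of $v$. Similarly, a complete round $t$ of $v$ deletes a token on edge $2t-1$ created in round $t-1$ of $u$. By Step 2, an infinite string has infinitely many complete rounds, and the claim follows.

*Step 4: they are not both infinite.* Suppose that they are, and that some token $\tau$, on edge $e$, is never deleted. Choose $t\geq 1$ so large that $2t\ge e+2$ and round $t$ of $v$ begins after $\tau$ is created.

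By Step 3, some token on edge $2t$ is created at the right end in that round and later deleted at the left end. It starts to the right of $\tau$, and by (c) it stays there. Deleting it at the left end would also delete $\tau$, a contradiction.

Hence every token is eventually deleted. Each edge is used in only finitely many rounds, so by (b) its final weights under $u$ and $v$ agree. By (4), $m_t=m'_{t-1}$ for all $t$. Thus $\mathcal C$ has arbitrarily long runs, although it halts.

*Step 5: they are not both finite.* Otherwise, after the last genuine symbol the length of $z$ is constant, and each $b$ decreases $z$ lexicographically. So $y$ contains finitely many $b$'s, and only finitely many copies of $r_1$ are completed. Since $y$ is infinite, infinitely many copies are begun. Then $z_1$ grows without bound, a contradiction. ∎

*Proof of Theorem 1:* The symbol $\#$ occurs in no record, so each attack acts separately on its two sides.

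For item 1, fix $k\in\{1,2\}$. Let $a$ and $c$ act on four points as the cycles $(1\,2\,3)$ and $(2\,3\,4)$, and let $b$ act by the unique permutation that makes $r_k$ the identity. Then $baa$ and $aab$ act equally only if $a^2$ and $c^2$ commute, which they do not.

Start the supervisor at a point where these two permutations differ. On reading $\#$, it moves to an absorbing state that enables $\sigma$ if the current point is the image under $baa$. Otherwise it moves to an absorbing state that disables $\sigma$. This is a solution under $\{A_k\}$ with six states.

For item 2, suppose first that $\mathcal C$ accepts. Lemmas 1 and 2 show that $A_1(U_0)$ meets $A_2(V_0)$. Also, $aabccbaa$ belongs to both $A_1(baa)$ and $A_2(aab)$. Hence $A_1(U)$ meets $A_2(V)$, and there is no solution.

Suppose next that $\mathcal C$ rejects. We find regular languages $Z_{ij}$ that contain $A_i(U)$ and miss $A_j(V)$.

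- Item 1 provides $Z_{11}$ and $Z_{22}$.
- For $Z_{21}$, take the strings that do not begin with $a$. Every string of $A_2(U)$ begins with $b$ or $c$, and every string of $A_1(V)$ begins with $a$.
- For $Z_{12}$, note that $A_1(U_0)$ and $A_2(V_0)$ are disjoint by Lemma 2, since both records act as the identity. By Lemma 3 they have no common prefix of some length $N$. Let $Z$ consist of the strings of $A_1(U_0)$ shorter than $N$, together with all extensions of the length-$N$ prefixes of strings of $A_1(U_0)$. Take $Z_{12}=\{a,b,c\}^*\#Z$.

The supervisor that enables $\sigma$ exactly on $\bigcup_i\bigcap_jZ_{ij}$ is a finite-state solution. An algorithm as in item 2 would therefore separate the accepting machines from the rejecting ones.

For item 3, the languages $A_k(U)$ and $A_k(V)$ are effectively context-free, being obtained from regular languages by insertions. One can therefore decide whether a given finite-state supervisor is a solution. If item 3 failed for some $B$, trying all supervisors with at most $B(n)$ states would contradict item 2. ∎

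**Remark 1.** The proof applies unchanged to adversaries that can only insert records, and that do so as the run unfolds. It also shows that no computable expansion of the state space reduces the problem to a classical one, in contrast with [14, Remark 1]. □

One might still hope for an algorithm whenever the coalition is easy to analyze, since this is how [14] proceeds. The next result rules that out and shortens the records.

**Theorem 2.** *There are overlap-free sets $\beta_1$, with nine records of length at most three, and $\beta_2$, with seven records of length two, such that:*

1. *the coalition $A_{\beta_1\cup\beta_2}$ is an output-symbol attack;*
2. *observability is decidable in polynomial time for each of $\{A_{\beta_1}\}$, $\{A_{\beta_2}\}$ and $\{A_{\beta_1\cup\beta_2}\}$;*
3. *observability for $\{A_{\beta_1},A_{\beta_2}\}$ is undecidable.*

*Proof of Theorem 2:* Take a symbol $d$ and, for each $x\in\{a,b,c,p_1,p_2,p_3,p_4\}$, a partner $\bar x$. Let $\beta_2$ consist of the seven records $x\bar x$, and let
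$$
\beta_1=\{aap_1,\ \bar p_1bp_2,\ \bar p_2cc,\ \ \bar a\bar ap_3,\ \bar p_3\bar bp_4,\ \bar p_4\bar c\bar c,\ \ ad,\ acd,\ a\bar ad\}.
$$
Both sets are overlap-free by inspection.

Inserting the first three records side by side and deleting $p_1\bar p_1$ and $p_2\bar p_2$ inserts $r_1$. In the same way, the next three records insert $\bar a\bar a\bar b\bar c\bar c$. When this string is placed after $r_2$, the two cancel by deletions from $\beta_2$. So inserting from $\beta_1$ and deleting from $\beta_2$ simulates the relation $\Rightarrow$ in the proof of Lemma 2.

For item 1, work in the monoid in which all records of $\beta_1\cup\beta_2$ equal $1$. There $r_1=r_2=1$, so $a$ and $c$ are invertible, and so is $d$. The three records containing $d$ give $c=\bar a=1$. The remaining records then make all fifteen symbols equal to $1$. The coalition is thus the output-symbol attack on these symbols.

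Item 2 follows from item 1 and Theorem 3 below.

For item 3, consider $G(U_0,V_0)$ with the new symbols added to its alphabet. If $\mathcal C$ accepts, then $K$ is not observable, by the simulation and Lemmas 1 and 2.

Conversely, suppose that $u\in U_0$ and $v\in V_0$ have a common corruption $y$. They are distinct and contain no record of $\beta_1\cup\beta_2$. By Lemma 1, $y$ arises from one of them by insertions from $\beta_1$, and from the other by insertions from $\beta_2$. The latter shows that $y$ contains no $d$, so the last three records of $\beta_1$ are not used.

Extend the action on configurations by
$$
p_1=(aa)^{-1},\quad p_2=(aab)^{-1},\quad p_3=aa,\quad p_4=baa,\quad \bar x=x^{-1}.
$$
Every record without $d$ acts as the identity. Hence $u$ and $v$ act equally, and $\mathcal C$ accepts by Lemma 2. ∎

## 5 Attacks that remain tractable

In this section, $\mathcal A=\{A_{\alpha_1},\dots,A_{\alpha_M}\}$ is an arbitrary set of output-string attacks. Both results include all sets of output-symbol attacks as special cases.

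### 5.1 Observability test

**Theorem 3.** *Suppose that all records have length at most two, or that $\bigcup_i\alpha_i$ is overlap-free. Then observability for $\mathcal A$ is decidable in time polynomial in the sizes of $G$ and $\mathcal A$. It reduces to $M^2$ reachability tests, each on a product of two automata with at most $n$ states.*

The key step reorders the edits, in the manner of Lambek's switching lemma [5] and of [13]. For a set $R$ of rewriting rules, $R^*$ denotes the relation of applying them finitely many times. Relations are composed from left to right.

**Lemma 4.** *Let $R$ be a finite set of insertions $\epsilon\to r$ and deletions $r\to\epsilon$. Suppose that its records have length at most two, or form an overlap-free set. One can compute in polynomial time a set $D$ of deletions, a set $S$ of one-symbol substitutions and a set $I$ of insertions such that*
$$
R^*=D^*S^*I^*.
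$$
*The records of $D$ and $I$ have length at most two in the first case, and are records of $R$ in the second.*

*Proof of Lemma 4:* Say that two consecutive steps *interact* if the second consumes a symbol produced by the first.

In the first case, close $R$ under the following operations, where $x$ is a symbol:

- from $s\to t_1x$ and $xs_2\to t'$, add $ss_2\to t_1t'$;
- from $s\to xt_2$ and $s_1x\to t'$, add $s_1s\to t't_2$.

These additions do not change $R^*$. The two sides of every rule have total length at most two, so there are only $O(|\Delta|^2)$ rules. Apart from trivial ones, they are deletions, substitutions and insertions. Two steps that interact through one symbol can now be replaced by at most one step. Two steps that interact through two symbols cancel.

In the second case, add no rules. An insertion and a deletion that interact must concern the same occurrence of a record, so they cancel.

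In either case, take a shortest derivation between two given strings. Whenever two consecutive steps violate the order "deletions, substitutions, insertions", they do not interact, and so they can be exchanged. The result is again a shortest derivation, with fewer inversions. Repeating this sorts the derivation. ∎

*Proof of Theorem 3:* Let $R_i$ consist of the insertions and deletions of the records of $\alpha_i$. Since $R_j^*$ is symmetric, $A_{\alpha_i}(u)$ meets $A_{\alpha_j}(v)$ exactly when $(u,v)\in R_i^*R_j^*$.

Lemma 4 gives $R_i^*=D_i^*S_i^*I_i^*$. By the commutation in Lemma 1, $I_i^*D_j^*=(I_i\cup D_j)^*$. A second application of Lemma 4 writes this relation as $D_{ij}^*S_{ij}^*I_{ij}^*$. Therefore
$$
R_i^*R_j^*=\big(D_i^*S_i^*D_{ij}^*S_{ij}^*\big)\,\big(I_{ij}^*S_j^*I_j^*\big). \tag{7}
$$
All rules in the first group have right-hand sides of length at most one. The same holds for the second group when its rules are reversed.

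Such rules can be applied to an automaton by saturation [2,3]. For a rule $s\to t$, add an edge labelled $t$ from $x$ to $x'$ whenever a path from $x$ to $x'$ spells $s$, and repeat. At most $n^2(|\Delta|+1)$ edges are added. At the end, the paths between two states spell exactly the descendants of the strings they spelled before.

Take two copies of the legal part of $G$, with transitions relabelled by $P$. Saturate the first successively by $D_i,S_i,D_{ij},S_{ij}$. Saturate the second successively by the reversals of $I_j,S_j,I_{ij}$. By (7), observability fails for the pair $(i,j)$ exactly when a common string leads the two copies from $x_0$ to conflicting states. This is a reachability test on their product. ∎

### 5.2 Supervisor design

Let $\Gamma_i$ be the set of symbols occurring in the records of $\alpha_i$. The next result applies, for example, when each adversary controls its own sensor. Theorem 1 shows that its first hypothesis cannot be dropped.

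**Theorem 4.** *Suppose that, for $i\ne j$, every symbol of $\Gamma_i\cap\Gamma_j$ is itself a record of both $\alpha_i$ and $\alpha_j$. Suppose also that $K$ is controllable and observable for $\mathcal A$, and that each $\{A_{\alpha_i}\}$ admits a solution with $N_i$ states. Then $\mathcal A$ admits a solution with at most*
$$
2^{(n+1)M(M-1)/2}\,N_1\cdots N_M
$$
*states.*

*Proof of Theorem 4:* For a set $Y$ of legal states, let $E_k(Y,y)$ be the set of states reached from $Y$ along legal paths $w$ with $y\in A_{\alpha_k}(P(w))$. Write $E_k(y)=E_k(\{x_0\},y)$. We always have
$$
E_k(E_k(Y,y),z)\subset E_k(Y,yz). \tag{8}
$$
Equality holds if $y$ or $z$ is empty. It also holds if $y$ ends, or $z$ begins, with a symbol outside $\Gamma_k$, because no edit removes or straddles such a symbol.

Fix $i\ne j$. Call $Y_i$ and $Y_j$ *compatible* if there is no $z$ for which a state of $E_i(Y_i,z)$ conflicts with a state of $E_j(Y_j,z)$. By (8), compatibility is preserved when both sets are advanced by the same string. By observability, $E_i(\epsilon)$ and $E_j(\epsilon)$ are compatible.

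For $k\in\{i,j\}$, let $k'$ be the other index. For a set $Y$ attached to $k$, let $Y^\perp$ be the largest set attached to $k'$ that is compatible with $Y$. Consider the following automaton, whose at most $2^{n+1}$ states are the pairs $(k,Y)$.

- It starts at $(i,E_i(\epsilon))$.
- It ignores the symbols of $\Gamma_i\cap\Gamma_j$. Erasing these changes neither $E_i$ nor $E_j$, so we assume below that they are absent.
- On a symbol $s\notin\Gamma_k$, it moves to $(k,E_k(Y,s))$.
- On a symbol $s\in\Gamma_k$, it *switches* to $(k',E_{k'}(Y^\perp,s))$.

We claim that its state $(k,Y)$ after reading $y$ satisfies
$$
E_k(y)\subset Y,\qquad E_{k'}(y)\subset Y^\perp. \tag{9}
$$

We use induction on the number of switches. Write $y=y_0z$, where $z$ begins with the symbol that caused the last switch, and $y_0=\epsilon$ if there was none. All symbols of $z$ lie outside $\Gamma_k$, and $y_0$ is empty or ends with a symbol outside $\Gamma_{k'}$. Hence (8) is an equality at this cut for both indices.

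Moreover, $Y=E_k(Y_0,z)$ for a set $Y_0$ that contains $E_k(y_0)$ and is compatible with $E_{k'}(y_0)$. If there was no switch, take $Y_0=E_i(\epsilon)$. Otherwise take $Y_0=Y_{\rm old}^\perp$, where $(k',Y_{\rm old})$ is the state after $y_0$, and use the induction hypothesis. Advancing both sets by $z$ proves (9).

The automaton thus provides compatible sets $Y_i\supset E_i(y)$ and $Y_j\supset E_j(y)$. Define
$$
f_{ij}(y)=\Sigma_{uc}\cup\bigcup_{x\in Y_i}\operatorname{en}(x),\qquad
f_{ji}(y)=\Sigma_{uc}\cup\bigcup_{x\in Y_j}\operatorname{en}(x),
$$
and let $f_{ii}$ be the given solution under $\{A_{\alpha_i}\}$. By compatibility and controllability, each $f_{ij}(y)$ contains $\operatorname{en}(x)$ for $x\in E_i(y)$ and avoids $\operatorname{dis}(x)$ for $x\in E_j(y)$.

As in [14, Theorem 3], set
$$
f(y)=\bigcup_{i=1}^M\bigcap_{j=1}^Mf_{ij}(y).
$$
If $x\in E_k(y)$, then the term $i=k$ contains $\operatorname{en}(x)$. In every term, the factor $j=k$ avoids $\operatorname{dis}(x)$. So (1) holds. The supervisor runs one automaton for each unordered pair, together with the $M$ given solutions, which yields the stated bound. ∎

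## 6 Conclusion

For output-symbol attacks, uncertainty about the opponent costs a quadratic number of classical tests and supervisors. We have shown that this does not carry over to adversaries that forge fixed strings. Two five-symbol records make the existence of a supervisor undecidable and put its size beyond every computable bound. For unrestricted finite sets of records, length two is the exact limit of the observability test.

Two questions remain open. We do not know whether the existence of a *finite-state* solution is decidable for arbitrary records of length two. Nor do we know whether two adversaries with one record each already give undecidability at length three or four.

## References

1. Aalbersberg, I.J., Hoogeboom, H.J.: Characterizations of the decidability of some problems for regular trace languages. Math. Systems Theory 22, 1–19 (1989)
2. Benois, M.: Parties rationnelles du groupe libre. C. R. Acad. Sci. Paris Sér. A 269, 1188–1190 (1969)
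3. Book, R.V., Otto, F.: String-Rewriting Systems. Springer (1993)
4. Kopczyński, E.: Invisible pushdown languages. In: Proc. LICS (2016)
5. Lambek, J.: Type grammar revisited. In: Logical Aspects of Computational Linguistics, LNCS 1582, 1–27 (1999)
6. Lohrey, M., Steinberg, B.: The submonoid and rational subset membership problems for graph groups. J. Algebra 320, 728–755 (2008)
7. Margenstern, M., Păun, G., Rogozhin, Y., Verlan, S.: Context-free insertion–deletion systems. Theoret. Comput. Sci. 330, 339–348 (2005)
8. Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
9. Nyberg-Brodda, C.-F.: On the Diophantine problem in some one-relator groups. arXiv:2208.07145 (2022)
10. Rogers, H.: Theory of Recursive Functions and Effective Computability. McGraw-Hill (1967)
11. Su, R.: Supervisor synthesis to thwart cyber attack with bounded sensor reading alterations. Automatica 94, 35–44 (2018)
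12. Szymanski, T.G., Williams, J.H.: Noncanonical extensions of bottom-up parsing techniques. SIAM J. Comput. 5, 231–250 (1976)
13. Verlan, S.: On minimal context-free insertion-deletion systems. J. Autom. Lang. Comb. 12, 317–328 (2007)
14. Wakaiki, M., Tabuada, P., Hespanha, J.P.: Supervisory control of discrete-event systems under attacks. Dyn. Games Appl. 9, 965–983 (2019). arXiv:1701.00881
15. Wang, Y., Bozkurt, A.K., Smith, N., Pajic, M.: Attack-resilient supervisory control of discrete-event systems: a finite-state transducer approach. arXiv:1904.03264
16. Zheng, S., Shu, S., Lin, F.: CA-observability of discrete event systems under cyber attacks. arXiv:2610.08263 (2026)
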